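\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[round]{natbib}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathcal W_2}
\newcommand{\Pt}{\mathcal P_2}
\newcommand{\X}{\mathcal X}
\newcommand{\Dom}{\mathcal D}
\newcommand{\N}{\mathcal N}
\newcommand{\dd}{\mathrm d}
\newcommand{\ee}{\mathrm e}
\newcommand{\Id}{\mathrm{Id}}
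\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\law}{\operatorname{law}}
\newcommand{\arcosh}{\operatorname{arcosh}}

\begin{document}

\begin{center}
{\LARGE\bfseries The Global Hyperbolic Geometry\\[2pt] of Belief-Cost}\\[9pt]
Claude. Autonomous unpublished manuscript
\end{center}

\bigskip
\noindent\textbf{Abstract.}
An agent that learns from noisy data holds a probability law over states, and pays to change it. \citet{caraffa} prices Wasserstein length by a scalar relief $U$ and shows that, among continuous reliefs, a uniform cost per nat forces $U=cJ$, where $J$ is the Fisher information. The resulting geometry is hyperbolic on two-dimensional location-scale families. However, $J$ is not continuous on the space of all beliefs, and the hyperbolicity of that space was left open. We treat the whole space, in every dimension $n$. Among lower semicontinuous reliefs that are positive and finite on $\{J<\infty\}$, $cJ$ is the greatest uniformly priced one, and the only one that is continuous under vanishing Gaussian noise. Uniqueness fails without this last condition. The cost distance has an exact expression in terms of mutual information and mean squared error. From it we deduce that the beliefs of finite entropy form a complete, geodesic, Gromov hyperbolic space. The optimal four-point constant is $2n\sqrt{2c}\,\ln2$ for every $n\ge2$. The Gromov boundary consists of the laws of entropy $-\infty$ and one further point. The asymptotic upper curvature of the whole space equals the curvature $-1/(2cn^2)$ of its Gaussian leaf. The conjectured pointwise negativity of the curvature is false for $n\ge5$.

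\section{Introduction}

A filter that tracks a hidden state outputs a posterior law, its \emph{belief}. Such laws may be skewed, multimodal, or concentrated near a curve, and new data change their shape as well as their centre and width. A theory of the cost of revising beliefs should therefore compare arbitrary laws.

\citet{caraffa} proposed a theory of this kind. A revision is a path in Wasserstein space, and each unit of its length is charged at a rate that depends on the current belief. The main theorem of that paper says that a \emph{continuous} rate charges every nat equally exactly when it is a multiple of $\sqrt J$. Two further characterizations accompany it. The laws of entropy $-\infty$ are infinitely far away. Each location-scale family on the line is a hyperbolic plane, and the Gaussian family is the most curved.

These statements do not yet describe the space of all beliefs. On that space $J$ is only lower semicontinuous, so the Fisher relief itself falls outside the hypothesis of the theorem that selects it (Remark~\ref{rem:cont}). The curvature is computed inside two-dimensional families, and a cheapest revision need not stay in the family of its endpoints. The curvature of the ambient space is Conjecture~C2 of that paper.

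We prove versions of all three characterizations on the whole space. The heat flow replaces continuity in the selection of $J$. For the geometry, the main observation is that the cost distance is, up to two entropy terms, the logarithm of a quantity that itself satisfies the triangle inequality.

\smallskip\noindent\textbf{Plan.} Section~\ref{sec:form} states the results and Section~\ref{sec:set} gives the definitions. Section~\ref{sec:char} proves the characterizations, and Section~\ref{sec:cons} applies them to revision costs. Sections~\ref{sec:disc} and~\ref{sec:rel} cover limits and earlier work. The distance formula is proved in Appendix~\ref{app:proofs}.

\section{Proposed formulation}\label{sec:form}

\begin{center}\fbox{\parbox{0.92\linewidth}{\small
\textbf{Problem.} \itshape On all of $\Pt(\R^n)$, determine which reliefs price information uniformly, and find the distances, the boundary at infinity and the curvature of the geometry they select.}}\end{center}

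We choose the cost unit $c=\frac12$, so that a path costs $\int\sqrt J\,|\dot\gamma|$, and write $d$ for the resulting distance. For general $c$, multiply distances by $\sqrt{2c}$ and divide curvatures by $2c$. For all laws $p,q\in\Pt(\R^n)$ of finite entropy $H$, Theorem~\ref{thm:dist} gives
\[
\boxed{\;\begin{aligned}
d(p,q)&=2n\ln\rho(p,q)-H(p)-H(q),\\
\rho(p,q)&=\sqrt{\tfrac{2\pi\ee}{n}}\ \inf_{X\sim p,\;Y\sim q}\ \ee^{I(X;Y)/n}\,\bigl(\E|X-Y|^2\bigr)^{1/2},
\end{aligned}\;}
\]
where the infimum is over couplings of finite mutual information $I(X;Y)$. The characterizations take the following form.
\begin{itemize}
\item \textbf{The boundary} (Theorem~\ref{thm:I}). The set $\{H=-\infty\}$, with one point added, is the Gromov boundary. Knowledge $-H$ is the Busemann function of the added point.
\item \textbf{Uniform pricing} (Theorem~\ref{thm:II}). For lower semicontinuous reliefs, the equivalence between uniform pricing and $U=cJ$ requires continuity along only one curve from each belief, its heat flow. The relief $cJ$ has this property. Without it, $cJ$ is still the greatest solution and can be recovered from any other, but it is not the only solution.
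\item \textbf{Hyperbolicity and rigidity} (Theorems~\ref{thm:III} and~\ref{thm:stam}). The whole space is Gromov hyperbolic with constant $2n\ln2$, which is optimal for $n\ge2$. Its asymptotic upper curvature is $-1/n^2$. This is the curvature of the isotropic Gaussian leaf, the only location-scale leaf that is isometrically embedded.
\end{itemize}

\begin{center}\fbox{\parbox{0.92\linewidth}{\small
\textbf{Scope of the characterization.} Beliefs are not restricted by smoothness, shape or dimension. Prices are scalar, and the baseline is zero, as uniform pricing requires. Hyperbolicity is a large-scale statement; its pointwise version fails (Proposition~\ref{prop:pos}).}}\end{center}

\section{Setting}\label{sec:set}

\subsection{Definitions and setting assumptions}

\begin{definition}[beliefs]
Let $\Pt$ be the set of probability measures on $\R^n$ with finite second moment $m_2$, with the Wasserstein distance $\W$. Put $H(p)=-\int p\ln p$, with $H(p)=-\infty$ if $p$ has no density. Put $J(p)=\int|\nabla p|^2/p$, with $J(p)=\infty$ if $p$ has no density in $W^{1,1}$. We write
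\[
\X=\{H>-\infty\},\qquad \partial_\infty=\{H=-\infty\},\qquad \Dom=\{J<\infty\},\qquad r(p)=\ee^{H(p)/n}.
\]
Thus $r$ vanishes exactly on $\partial_\infty$. The heat flow is $P_tp=p*g_t$, where $g_t$ is the density of $\N(0,t\,\Id)$. The letter $Z$ always denotes a standard Gaussian vector independent of the other variables.
\end{definition}

\begin{definition}[the coupling kernel]
For a coupling $\eta=\law(X,Y)$ of $p,q\in\Pt$, let $I(\eta)=\KL(\eta\,|\,p\otimes q)$ and $D(\eta)=\E|X-Y|^2$. With $\lambda_n=\sqrt{2\pi\ee/n}$, set
\[
R(\eta)=\lambda_n\,\ee^{I(\eta)/n}\sqrt{D(\eta)},\qquad \rho(p,q)=\inf\{R(\eta):I(\eta)<\infty\}.
\]
The product coupling shows that $\rho$ is finite on all of $\Pt\times\Pt$.
\end{definition}

\begin{definition}[large-scale geometry]
A metric space is \emph{$\delta$-hyperbolic} if the distances between any four points satisfy
\[
d_{13}+d_{24}\le\max(d_{12}+d_{34},\,d_{14}+d_{23})+2\delta .
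\]
The Gromov product at a base point $o$ is $(p|q)_o=\frac12\bigl(d(p,o)+d(q,o)-d(p,q)\bigr)$. A sequence $(p_k)$ is a \emph{Gromov sequence} if $(p_k|p_l)_o\to\infty$ as $k,l\to\infty$. Two Gromov sequences are equivalent if $(p_k|q_k)_o\to\infty$, and the classes form the \emph{Gromov boundary}. The \emph{asymptotic upper curvature} $K_u$ \citep{bf} is the infimum of $-1/b^2$ over those $b>0$ for which there is a constant $C$ such that every finite chain $x_0,\dots,x_N$ satisfies
\begin{equation}\label{eq:chain}
(x_0|x_N)_o\ge\min_{1\le i\le N}(x_{i-1}|x_i)_o-b\ln N-C .
\end{equation}
Neither the boundary nor $K_u$ depends on $o$.
\end{definition}

\subsection{The two postulates}

We keep both postulates of \citet{caraffa}. Under the first, a \emph{relief} $U:\Pt\to[0,\infty]$ defines
\[
\ell_U(\gamma)=\int\sqrt{2U(\gamma_t)}\,|\dot\gamma_t|\,\dd t,\qquad d_U(p,q)=\inf_\gamma\ell_U(\gamma).
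\]
Here $\gamma$ ranges over $\W$-absolutely continuous curves from $p$ to $q$, $|\dot\gamma|$ is the metric speed, and $0\cdot\infty=0$. The length does not depend on the parametrization. We write $\ell=\ell_{J/2}$ and $d=d_{J/2}$, so that $d_{cJ}=\sqrt{2c}\,d$. The second postulate is the following condition.

\begin{definition}[uniform pricing]
Let $E_U=\{0<U<\infty\}$. The metric slope of $-H$ at $p\in E_U$, in the sense of \citet{ags}, is
\[
\kappa_U(p)=\limsup_{q\ne p,\ d_U(p,q)\to0}\frac{(H(q)-H(p))^+}{d_U(p,q)}
\]
for $p\in\X$ (zero if $p$ is isolated), and $+\infty$ for $p\in\partial_\infty$. Given $\kappa\in(0,\infty)$, the relief is \emph{$\kappa$-eikonal} if $\kappa_U=\kappa$ on $E_U$.
\end{definition}

\subsection{The cost class}

All reliefs are assumed lower semicontinuous (l.s.c.) for $\W$. This includes the narrowly l.s.c.\ reliefs, which form the candidate class of \citet{caraffa}.

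\begin{definition}[heat-continuity]
A relief is \emph{heat-continuous} if $U(P_tp)\to U(p)$ as $t\downarrow0$, for every $p\in E_U$.
\end{definition}

A relief that is continuous at the points of $E_U$ is heat-continuous. So is every power $cJ^\alpha$ with $\alpha>0$, by B3 below.

\section{Characterizations}\label{sec:char}

\subsection{Borrowed tools}

\paragraph{B1: information inequalities.}
One has $H(p)\le\frac n2\ln(2\pi\ee\,m_2(p)/n)$, and Gaussians maximize entropy at fixed covariance. One has $J(p)\ge n^2/m_2(p)$, with equality in $\Dom$ only for the laws $\N(0,t\,\Id)$. The entropy is $\W$-upper semicontinuous, and $J$ is convex and narrowly l.s.c. Relative entropy is jointly convex, jointly narrowly l.s.c., and does not increase under Markov kernels. See \citet{stam,ct,de,ags}.

\paragraph{B2: the slope of the entropy.}
One has $\Dom\subset\X$, and $H(q)-H(p)\le\sqrt{J(p)}\,\W(p,q)$ for $p\in\Dom$, $q\in\Pt$. If $\gamma$ starts in $\X$ and $\ell(\gamma)<\infty$, then $H\circ\gamma$ is finite and absolutely continuous, with $|(H\circ\gamma)'|\le\sqrt{J(\gamma)}\,|\dot\gamma|$ a.e. \citep[\S2.4 and \S10.4]{ags}.

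\paragraph{B3: heat flow.}
For $p\in\Pt$ one has $J(P_tp)\le n/t$, and $J(P_tp)$ increases to $J(p)$ as $t\downarrow0$. The curve $t\mapsto P_tp$ is absolutely continuous on each $[0,T]$, with speed at most $\frac12\sqrt{J(P_tp)}$. De Bruijn's identity
\[
H(P_tp)-H(P_sp)=\tfrac12\int_s^tJ(P_up)\,\dd u
\]
holds for $0<s<t$, and $H(P_sp)\to H(p)$ as $s\downarrow0$, also when $H(p)=-\infty$ \citep{stam,ags}. Differentiating the convolution shows that the score $\nabla\ln P_tp$, evaluated at $V=X+\sqrt t\,Z$ with $X\sim p$, equals $-\E[Z\,|\,V]/\sqrt t$.

\paragraph{B4: continuity equation.}
An absolutely continuous curve with $\int|\dot\gamma|^2<\infty$ solves $\partial_t\gamma+\nabla\cdot(v\gamma)=0$ for a field with $\|v_t\|_{L^2(\gamma_t)}=|\dot\gamma_t|$ a.e. Conversely, a narrowly continuous solution in $\Pt$ with $\int\|v_t\|_{L^2(\gamma_t)}^2\dd t<\infty$ is absolutely continuous, and $|\dot\gamma_t|\le\|v_t\|_{L^2(\gamma_t)}$ a.e. \citep[Theorem~8.3.1]{ags}.

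\paragraph{B5: Gaussian transport geometry.}
The centred nondegenerate Gaussians form a Riemannian manifold with distance $\W$. At $\N(0,\Id)$ the tangent vectors are symmetric matrices $A$, with squared norm $\tr A^2$ and geodesics $\N(0,(\Id+tA)^2)$. For $n\ge2$, the plane spanned there by $(E_{11}-E_{22})/\sqrt2$ and $(E_{12}+E_{21})/\sqrt2$, where the $E_{ij}$ are matrix units, has sectional curvature $\frac32$ \citep[Theorem~1.1 of the arXiv version]{takatsu}.

\subsection{What holds for every pair of beliefs: distance and geodesics}

Let $Q_{p,T}$ be the law of $(X,X+\sqrt T Z)$ with $X\sim p$. If $\eta$ couples $p\in\Pt$ with $q\in\X$, then
\begin{equation}\label{eq:kl}
\KL(\eta\,|\,Q_{p,T})=I(\eta)-H(q)+\frac n2\ln(2\pi T)+\frac{D(\eta)}{2T}.
\end{equation}
Indeed, $\eta\ll Q_{p,T}$ if and only if $\eta\ll p\otimes q$. In that case the two densities differ by the factor $q(y)/g_T(y-x)$, whose logarithm is $\eta$-integrable. If $I(\eta)<\infty$, then $D(\eta)>0$ because $q$ has no atoms. Minimizing \eqref{eq:kl} over $T$ gives
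\begin{equation}\label{eq:opt}
\KL(\eta\,|\,Q_{p,T})\ge n\ln R(\eta)-H(q),\qquad\text{with equality at }T=D(\eta)/n .
\end{equation}

\begin{lemma}[properties of the kernel]\label{lem:rho}
On $\Pt$ the following hold.
\begin{enumerate}
\item[(a)] $\rho$ is symmetric, satisfies the triangle inequality, and $\rho\ge\lambda_n\W$.
\item[(b)] $\rho(p,q)\ge\max(r(p),r(q))$, and $\rho(p,P_tp)=r(P_tp)$ for $t>0$.
\item[(c)] If $p\ne q$, the infimum defining $\rho(p,q)$ is attained, and $\rho$ is $\W$-l.s.c.\ at $(p,q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Only the triangle inequality needs proof. We use the gluing argument of \citet{cuturi}. Join two couplings into a Markov chain $X_1,X_2,X_3$. By data processing, $I(X_1;X_3)$ is at most both $I(X_1;X_2)$ and $I(X_2;X_3)$. Minkowski's inequality then gives
\[
\ee^{I(X_1;X_3)/n}\|X_1-X_3\|_2\le \ee^{I(X_1;X_2)/n}\|X_1-X_2\|_2+\ee^{I(X_2;X_3)/n}\|X_2-X_3\|_2 .
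\]

(b) The bound $\rho(p,q)\ge r(q)$ is trivial for $q\in\partial_\infty$. Otherwise it follows from the equality case of \eqref{eq:opt} and $\KL\ge0$. The coupling $\eta=Q_{p,t}$ attains it.

(c) Let $(p_k,q_k)\to(p,q)$, and pass to a subsequence along which $\rho(p_k,q_k)$ tends to its lower limit, which is finite. Choose couplings with $R(\eta_k)\le\rho(p_k,q_k)+1/k$. The numbers $D(\eta_k)$ are bounded, and their lower limit is at least $\W^2(p,q)>0$. Hence $I(\eta_k)$ is bounded. By tightness, a subsequence of $(\eta_k)$ converges narrowly to a coupling $\eta$ of $p,q$. Since $I$ and $D$ are l.s.c., $I(\eta)<\infty$ and $R(\eta)\le\liminf R(\eta_k)$. Constant sequences give attainment.
\end{proof}

\begin{theorem}[distance formula and geodesics]\label{thm:dist}
For all $p,q\in\X$,
\begin{equation}\label{eq:dist}
d(p,q)=2n\ln\rho(p,q)-H(p)-H(q).
\end{equation}
The space $(\X,d)$ is a complete geodesic metric space. If $p\ne q$, if $(X,Y)$ attains $\rho(p,q)$, and if $T=\E|X-Y|^2/n$, then
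\begin{equation}\label{eq:bridge}
s\longmapsto\law\bigl((1-s)X+sY+\sqrt{Ts(1-s)}\,Z\bigr),\qquad 0\le s\le1,
\end{equation}
is a curve of minimal cost from $p$ to $q$.
\end{theorem}

The proof is in Appendix~\ref{app:proofs}. A similarity of $\R^n$ of ratio $a$ multiplies $\rho$ by $a$ and adds $n\ln a$ to $H$. It therefore acts by isometries of $d$, as \citet{caraffa} observed.

\begin{corollary}[isotropic Gaussians]\label{cor:gauss}
Let $p=\N(m,\sigma^2\Id)$ and $q=\N(m',\sigma'^2\Id)$. Put $A=|m-m'|^2/n+\sigma^2+\sigma'^2$ and $B=2\sigma\sigma'$. Then
\[
\rho(p,q)^2=\pi\ee\bigl(A+\sqrt{A^2-B^2}\bigr),\qquad d(p,q)=n\arcosh(A/B).
\]
\end{corollary}

\begin{proof}
For a coupling let $\theta=\E[(X-m)\cdot(Y-m')]/(n\sigma\sigma')$, so that $D=n(A-B\theta)$. The residual $X-m-\theta\frac\sigma{\sigma'}(Y-m')$ has second moment $n\sigma^2(1-\theta^2)$, and its entropy is at least the conditional entropy of $X$ given $Y$. By B1, $I\ge-\frac n2\ln(1-\theta^2)$. The Gaussian coupling with cross-covariance $\theta\sigma\sigma'\Id$ gives equality. It remains to use
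\[
\inf_{|\theta|<1}\frac{A-B\theta}{1-\theta^2}=\frac{A+\sqrt{A^2-B^2}}2,\qquad H(p)+H(q)=n\ln(\pi\ee B).\qedhere
\]
\end{proof}

We denote this distance between parameters $(m,\sigma)$ by $d_{\rm hyp}$. It is the distance of the hyperbolic half-space of curvature $-1/n^2$, with metric $n^2(|\dd m|^2/n+\dd\sigma^2)/\sigma^2$.

\subsection{Characterization I: the boundary at infinity}

Fix $o\in\X$. By \eqref{eq:dist},
\begin{equation}\label{eq:chi}
(p|q)_o=-n\ln\bigl(r(o)\chi(p,q)\bigr),\qquad \chi(p,q):=\frac{\rho(p,q)}{\rho(p,o)\rho(q,o)}.
\end{equation}
Lemma~\ref{lem:rho} gives $\rho(\cdot,o)\ge r(o)>0$ and
\begin{equation}\label{eq:chi2}
\Bigl|\frac1{\rho(p,o)}-\frac1{\rho(q,o)}\Bigr|\le\chi(p,q)\le\frac1{\rho(p,o)}+\frac1{\rho(q,o)}.
\end{equation}

\begin{theorem}[characterization of the boundary]\label{thm:I}
The Gromov boundary of $(\X,d)$ is $\partial_\infty\sqcup\{\omega\}$. More precisely:
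\begin{enumerate}
\item[(i)] The sequences with $\rho(p_k,o)\to\infty$ form one class $\omega$. For each $\xi\in\partial_\infty$, the sequences with $\rho(p_k,\xi)\to0$ form one class, which contains $(P_{1/k}\xi)$. These classes are distinct, and there are no others.
\item[(ii)] $\rho$ is a metric on $\partial_\infty$. If $(p_k),(q_k)$ represent $\xi,\zeta\in\partial_\infty$, then $\ee^{-(p_k|q_k)_o/n}\to r(o)\chi(\xi,\zeta)$.
\item[(iii)] If $(p_k)$ represents $\omega$, then $d(p,p_k)-d(o,p_k)\to H(o)-H(p)$ for every $p\in\X$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $\xi\in\partial_\infty$, Lemma~\ref{lem:rho}(b) and B3 give
\begin{equation}\label{eq:approx}
\rho(\xi,P_t\xi)=r(P_t\xi)\longrightarrow0\qquad(t\downarrow0).
\end{equation}
Hence $\rho(\xi,\xi)=0$, and $\rho$ is a metric on $\partial_\infty$ by Lemma~\ref{lem:rho}(a). If $\rho(p_k,\xi)\to0$ and $\rho(q_l,\zeta)\to0$, the triangle inequality gives $\chi(p_k,q_l)\to\chi(\xi,\zeta)$. This proves (ii). It also shows that such sequences are Gromov sequences, and that they are equivalent exactly when $\xi=\zeta$.

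Sequences with $\rho(p_k,o)\to\infty$ exist, since $\rho\ge\lambda_n\W$. By the upper bound in \eqref{eq:chi2} they are Gromov sequences and are all equivalent. By the lower bound they are not equivalent to any of the previous ones.

Now let $(p_k)$ be any Gromov sequence. By \eqref{eq:chi2}, $1/\rho(p_k,o)$ converges. If the limit is zero, the sequence represents $\omega$. Otherwise $\rho(p_k,o)$ is bounded, so $\rho(p_k,p_l)\to0$. Then $r(p_k)\to0$, and $(p_k)$ is $\W$-Cauchy, with a limit $\xi\in\Pt$. The entropies $H(p_k)$ are finite and tend to $-\infty$, so $p_k\ne\xi$ for large $k$. By Lemma~\ref{lem:rho}(b) and (c),
\[
r(\xi)\le\rho(p_k,\xi)\le\liminf_{l\to\infty}\rho(p_k,p_l)\longrightarrow0\qquad(k\to\infty).
\]
Thus $\xi\in\partial_\infty$ and $(p_k)$ represents $\xi$. This proves (i).

Finally, $|\rho(p,p_k)-\rho(o,p_k)|\le\rho(p,o)$. Along a representative of $\omega$ the ratio $\rho(p,p_k)/\rho(o,p_k)$ therefore tends to $1$, and \eqref{eq:dist} gives (iii).
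\end{proof}

\subsection{Characterization II: eikonal reliefs without continuity}

\begin{lemma}[slope of knowledge]\label{lem:slope}
Let $U$ be l.s.c.\ and $p\in E_U$. Then $\kappa_U(p)\le\sqrt{J(p)/(2U(p))}$. Equality holds if $U(P_tp)\to U(p)$ as $t\downarrow0$, also when $J(p)=\infty$.
\end{lemma}

\begin{proof}
Both sides are infinite on $\partial_\infty$, so let $p\in\X$. Take $0<a<\sqrt{2U(p)}$. By lower semicontinuity, $\sqrt{2U}\ge a$ on a $\W$-ball of some radius $\varepsilon$ about $p$. Hence $d_U(p,q)\ge a\min(\varepsilon,\W(p,q))$. If $J(p)<\infty$, B2 now gives $\kappa_U(p)\le\sqrt{J(p)}/a$. This proves the inequality.

Suppose that $U(P_tp)\to U(p)$, take $a>\sqrt{2U(p)}$, and put $j(t)=J(P_tp)$. For small $h>0$, B3 gives
\[
d_U(p,P_hp)\le\frac a2\int_0^h\sqrt j\le a\sqrt{nh},\qquad
H(P_hp)-H(p)=\frac12\int_0^hj\ge\frac{\sqrt{j(h)}}2\int_0^h\sqrt j .
\]
The last step uses that $j$ is nonincreasing. Therefore $\kappa_U(p)\ge\lim_{h\downarrow0}\sqrt{j(h)}/a=\sqrt{J(p)}/a$.
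\end{proof}

\begin{theorem}[characterization of the eikonal family]\label{thm:II}
Let $\kappa>0$ and $c=1/(2\kappa^2)$, and let $U$ be an l.s.c.\ relief.
\begin{enumerate}
\item[(i)] If $U$ is heat-continuous, then $U$ is $\kappa$-eikonal if and only if $U=cJ$ on $E_U$. In particular, $cJ$ is $\kappa$-eikonal as a relief on all of $\Pt$.
\item[(ii)] If $U$ is $\kappa$-eikonal and $\Dom\subset E_U$, then, with no continuity assumption, every $p\in\Pt$ satisfies
\[
U(p)\le cJ(p)=\limsup_{t\downarrow0}U(P_tp),\qquad U(P_tp)=cJ(P_tp)\ \text{ for a.e. }t>0 .
\]
\item[(iii)] There is a narrowly l.s.c.\ $\kappa$-eikonal relief with $E_U=\Dom$ and $d_U\neq d_{cJ}$. Thus heat-continuity cannot be omitted from (i).
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Lemma~\ref{lem:slope}, $\kappa_U=\sqrt{J/(2U)}$ on $E_U$. The relief $cJ$ is l.s.c.\ by B1 and heat-continuous by B3.

(ii) Lemma~\ref{lem:slope} gives $U\le cJ$ on $\Dom$, and the inequality is trivial elsewhere. Put $j(t)=J(P_tp)$ and $u(t)=U(P_tp)$. These functions are positive, measurable and locally bounded on $(0,\infty)$. Let $t$ be a Lebesgue point of both $j$ and $\sqrt{2uj}$. By B3, as $h\downarrow0$ we have $d_U(P_tp,P_{t+h}p)\to0$ and
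\[
\frac{H(P_{t+h}p)-H(P_tp)}{d_U(P_tp,P_{t+h}p)}\ \ge\ \frac{\int_t^{t+h}j}{\int_t^{t+h}\sqrt{2uj}}\ \longrightarrow\ \sqrt{\frac{j(t)}{2u(t)}} .
\]
The slope at $P_tp$ is $\kappa$, so $u(t)\ge cj(t)$. Hence $u=cj$ a.e. Since $u\le cj$ everywhere and $j(t)\to J(p)$, the upper limit of $u$ at $0$ is $cJ(p)$.

(iii) The set $S=\{\N(m,\Id):m\in\R^n\}$ is narrowly closed. Let $U=cJ/4$ on $S$ and $U=cJ$ elsewhere. This relief is narrowly l.s.c., and $E_U=\Dom$.

Let $\gamma$ be a curve from $p\in\Dom$ to $q$ with $\ell_U(\gamma)<\infty$. Then $\ell(\gamma)<\infty$, so $H\circ\gamma$ is absolutely continuous by B2. As $H$ is constant on $S$, $(H\circ\gamma)'=0$ a.e.\ on $\{t:\gamma_t\in S\}$. At almost every other time, $|(H\circ\gamma)'|\le\kappa\sqrt{2U(\gamma)}\,|\dot\gamma|$. Thus $|H(q)-H(p)|\le\kappa\,d_U(p,q)$.

Entropy increases strictly along the heat flow, which therefore meets $S$ at most once. So B3 gives $\kappa\,d_U(p,P_hp)\le H(P_hp)-H(p)$, and $\kappa_U(p)=\kappa$.

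Finally, translation inside $S$ gives $d_U(\N(0,\Id),\N(m,\Id))\le\frac12\sqrt{2cn}\,|m|$. By Corollary~\ref{cor:gauss}, the $d_{cJ}$-distance between these laws is $(1+o(1))\sqrt{2cn}\,|m|$ as $m\to0$.
\end{proof}

\begin{remark}[why continuity is too strong]\label{rem:cont}
The restriction of $J$ to $\Dom$ is discontinuous at every point $p$. Indeed, for $0<t\le1$ the laws $(1-\varepsilon)p+\varepsilon\N(0,t\,\Id)$ lie in $\Dom$ by convexity, at $\W$-distance $O(\sqrt\varepsilon)$ from $p$. As $t\downarrow0$ they converge to a law with an atom, so their Fisher information diverges by lower semicontinuity. Consequently no relief with $\Dom\subset E_U$ is both continuous on $E_U$ and eikonal. Under heat-continuity there is exactly one solution on $\Dom$ for each $\kappa$.
\end{remark}

\subsection{Characterization III: hyperbolicity and Stam rigidity}

\begin{theorem}[hyperbolicity of the whole space]\label{thm:III}
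For every $n\ge1$ the space $(\X,d)$ is Gromov hyperbolic. Its least hyperbolicity constant $\delta_n$ satisfies
\[
\boxed{\ \delta_n=2n\ln2\quad(n\ge2),\ }\qquad\qquad \ln2\le\delta_1\le2\ln2 .
\]
\end{theorem}

\begin{proof}
When \eqref{eq:dist} is inserted in the four-point condition, the entropies cancel. Hence $\delta_n=n\ln\sup\Theta$, where the supremum is over quadruples in $\X$ and
\[
\Theta=\frac{\rho_{13}\,\rho_{24}}{\max(\rho_{12}\rho_{34},\ \rho_{14}\rho_{23})}.
\]

\emph{Upper bound.} The ratio $\Theta$ is invariant under cyclic relabelling, so assume that $\rho_{12}$ is the least of $\rho_{12},\rho_{23},\rho_{34},\rho_{14}$. The triangle inequality gives $\rho_{13}\le2\rho_{23}$ and $\rho_{24}\le2\rho_{14}$. Thus $\Theta\le4$.

\emph{Lower bound.} By \eqref{eq:approx} and the triangle inequality, the value of $\Theta$ at four distinct points of $\partial_\infty$ is a limit of values in $\X$. For $n=1$, Dirac masses at $-1,0,1,L$ give $\Theta=2L/(L+1)$, which tends to $2$ as $L\to\infty$.

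Let $n\ge2$ and $N\ge3$, and identify a coordinate plane with $\mathbb C$. For $j\in\mathbb Z/4\mathbb Z$, let $\mu_j$ be uniform on the $N$ points $\exp\bigl(2\pi \mathrm i\,(k+j/4)/N\bigr)$, $0\le k<N$. Let $q_j$ be the mixture that gives weight $\varepsilon$ to $\mu_j$ and weight $1-\varepsilon$ to the origin. Put $a=2\sin\frac\pi{4N}$ and $b=2\sin\frac\pi{2N}\le1$.

Rotation by $\pi/(2N)$ couples $q_j$ with $q_{j+1}$. This coupling has $D=\varepsilon a^2$, and its mutual information is the discrete entropy
\[
h_\varepsilon=-(1-\varepsilon)\ln(1-\varepsilon)-\varepsilon\ln(\varepsilon/N).
\]
Hence $\rho(q_j,q_{j+1})\le\lambda_n\ee^{h_\varepsilon/n}\sqrt\varepsilon\,a$. Each atom of $\mu_j$ is at distance at least $b$ from the support of $q_{j+2}$, so
\[
\rho(q_j,q_{j+2})\ge\lambda_n\W(q_j,q_{j+2})\ge\lambda_n\sqrt\varepsilon\,b .
\]
It follows that
\[
\Theta\ge\ee^{-2h_\varepsilon/n}\,(b/a)^2=4\,\ee^{-2h_\varepsilon/n}\cos^2\frac\pi{4N}.
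\]
Let $\varepsilon\to0$ and then $N\to\infty$.
\end{proof}

A \emph{standardized base} is a law $\varphi\in\Dom$ with mean zero and $m_2(\varphi)=n$. Its \emph{leaf} is the family $\varphi_{m,\sigma}=\law(m+\sigma X)$, where $X\sim\varphi$, $m\in\R^n$ and $\sigma>0$. Put $J_0=J(\varphi)/n$. By B1, $J_0\ge1$, with equality only for $\N(0,\Id)$.

\begin{theorem}[global Stam rigidity]\label{thm:stam}
For every $n\ge1$:
\begin{enumerate}
\item[(i)] $K_u(\X,d)=-1/n^2$.
\item[(ii)] The leaf of $\varphi$ has intrinsic distance $\sqrt{J_0}\,d_{\rm hyp}$, of curvature $-1/(n^2J_0)$. Its ambient distance satisfies
\[
\bigl|d(\varphi_{m,\sigma},\varphi_{m',\sigma'})-d_{\rm hyp}\bigl((m,\sigma),(m',\sigma')\bigr)\bigr|\le2\,d\bigl(\varphi,\N(0,\Id)\bigr).
\]
The intrinsic and ambient distances coincide if and only if $\varphi=\N(0,\Id)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Given a chain $x_0,\dots,x_N$, put $a_i=\rho(x_i,o)$ and $\varepsilon=\max_i\chi(x_{i-1},x_i)$. We claim that $\chi(x_0,x_N)\le4N\varepsilon$. Reversing the chain if necessary, assume $a_0\le a_N$.

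If $N\varepsilon\ge1/(2a_0)$, then \eqref{eq:chi2} gives $\chi(x_0,x_N)\le2/a_0\le4N\varepsilon$. Otherwise \eqref{eq:chi2} gives $1/a_i\ge1/a_0-N\varepsilon>1/(2a_0)$ for all $i$, and then
\[
\rho(x_0,x_N)\le\sum_{i=1}^N\varepsilon\,a_{i-1}a_i\le4N\varepsilon\,a_0^2\le4N\varepsilon\,a_0a_N .
\]
This proves the claim. By \eqref{eq:chi}, inequality \eqref{eq:chain} holds with $b=n$ and $C=n\ln4$.

For the converse, take $o=\N(0,\Id)$, a unit vector $w$, and $x_i=\N(iw/N,N^{-2}\Id)$. By Corollary~\ref{cor:gauss}, the numbers $\rho(x_i,o)$, $\rho(x_0,x_N)$ and $N\rho(x_{i-1},x_i)$ lie between two positive constants that depend only on $n$. Hence $(x_{i-1}|x_i)_o=n\ln N+O(1)$ and $(x_0|x_N)_o=O(1)$. So \eqref{eq:chain} forces $b\ge n$.

(ii) A translation composed with a positive dilation is the gradient of a convex function, hence an optimal transport map. The transport metric on the leaf is therefore $|\dd m|^2+n\,\dd\sigma^2$. Also $J(\varphi_{m,\sigma})=nJ_0/\sigma^2$. Their product is $J_0$ times the metric of $d_{\rm hyp}$. For $n=1$ this is the computation of \citet{caraffa}.

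By similarity invariance, $d(\varphi_{m,\sigma},\N(m,\sigma^2\Id))=d(\varphi,\N(0,\Id))<\infty$ for all $m,\sigma$. The displayed bound follows from Corollary~\ref{cor:gauss} and the triangle inequality. If $J_0=1$, it shows that the two distances agree. If $J_0>1$, they differ once $d_{\rm hyp}$ is large.
\end{proof}

For $n=1$ and general $c$, part (i) reads $K_u=-1/(2c)$. The value that \citet{caraffa} found to be extremal among leaves is thus an invariant of the whole space. By (ii), the other leaves look less curved only because their paths are not allowed to change shape.

\begin{proposition}[pointwise negativity fails]\label{prop:pos}
The centred nondegenerate Gaussians $\N(0,\Sigma)$, with the Riemannian metric $\tr(\Sigma^{-1})\,g_{\W}$, are isometrically embedded in $(\X,d)$. For $n\ge2$, at each $\N(0,\sigma^2\Id)$ this manifold has a tangent plane of sectional curvature
\[
\frac{3n-14}{2n^2},
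\]
which is positive for $n\ge5$.
\end{proposition}

\begin{proof}
On this family $J=\tr\Sigma^{-1}$, so Riemannian length is $\ell$. Given two distinct members, replace an optimal coupling by the Gaussian law with the same covariance. This preserves $D$ and, by B1, does not increase $I$. The minimizing curve \eqref{eq:bridge} then stays in the family. Hence the Riemannian distance is $d$.

By similarity invariance take $\sigma=1$. Write the metric as $\ee^{2f}g_{\W}$ with $f=\frac12\ln\tr\Sigma^{-1}$. For a $g_{\W}$-orthonormal pair $A,B$, the conformal change formula is
\[
\ee^{2f}\widetilde K=K-\nabla^2f(A,A)-\nabla^2f(B,B)+\dd f(A)^2+\dd f(B)^2-|\nabla f|^2 .
\]
Along the geodesics of B5, $\tr(\Id+tA)^{-2}=n-2t\tr A+3t^2\tr A^2+O(t^3)$. So $\dd f(A)=-\tr A/n$ and $|\nabla f|^2=1/n$, while $\nabla^2f(A,A)=3/n$ for traceless unit $A$. For the plane in B5 we obtain $n\widetilde K=\frac32-\frac6n-\frac1n$.
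\end{proof}

This family is totally geodesic, so its sectional curvatures are ambient ones. Letting $\sigma\to0$ disproves Conjecture~C2(b) of \citet{caraffa}, at zero baseline, in every dimension $n\ge5$.

\section{Consequences: the cost of a revision}\label{sec:cons}

\citet{caraffa} proved the cost floor $d\ge|\Delta H|$ and noted that the heat flow attains it. There are no other cases of equality.

\begin{corollary}[equality in the cost floor]\label{cor:floor}
Distinct $p,q\in\X$ satisfy $d(p,q)=H(q)-H(p)$ if and only if $q=P_Tp$ for some $T>0$.
\end{corollary}

\begin{proof}
By \eqref{eq:dist}, the equality means $\rho(p,q)=r(q)$. This holds for $q=P_Tp$ by Lemma~\ref{lem:rho}(b). Conversely, let $\eta$ be optimal and $T=D(\eta)/n$. Then \eqref{eq:opt} gives $\KL(\eta\,|\,Q_{p,T})=0$, so $q=P_Tp$.
\end{proof}

\begin{corollary}[an almost optimal revision]\label{cor:three}
Let $p\ne q$ in $\X$ and $T=\W^2(p,q)/n$. Follow the heat flow from $p$ to $P_Tp$, then the image under $P_T$ of a $\W$-geodesic from $p$ to $q$, then the reversed heat flow from $P_Tq$ to $q$. This path costs at most $d(p,q)+n(1+\ln2)$.
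\end{corollary}

\begin{proof}
Convolution does not increase $\W$, so by B3 the middle part costs at most $\sqrt{n/T}\,\W(p,q)=n$. The other two parts together cost at most $H(P_Tp)+H(P_Tq)-H(p)-H(q)$.

In a coupling $(X,Y)$ of $p,q$, replace $X$ by $X+\sqrt TZ$. This does not increase $I$, and it changes $D$ to $D+nT\le2D$. Hence $r(P_Tp)\le\rho(P_Tp,q)\le\sqrt2\,\rho(p,q)$, and likewise for $P_Tq$. So $H(P_Tp)+H(P_Tq)\le2n\ln\rho(p,q)+n\ln2$. Conclude by \eqref{eq:dist}.
\end{proof}

\section{Discussion: scope and limits}\label{sec:disc}

\subsection*{What remains open}

On the line we determine $\delta_1$ only up to a factor of two, because the extremal polygons need a plane. The sign of the ambient sectional curvature for $n\le4$ is not decided here. We do not address Conjectures~C1 and~C3 of \citet{caraffa}.

\subsection*{What is not claimed}

We do not claim that geodesics are unique, and Theorem~\ref{thm:II} says nothing about direction-dependent prices. The restriction to zero baseline cannot be lifted.

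\begin{remark}[a positive baseline destroys hyperbolicity]
Let $U=\beta+J/2$ with $\beta>0$. The laws $\N(m,\sigma^2\Id)$ with $\sigma\ge\sigma_0$ form a Euclidean half-space for $\W$. On this set,
\[
\sqrt{2\beta}\,\W\le d_U\le\sqrt{2\beta+n/\sigma_0^2}\;\W .
\]
Choose $\sigma_0$ with $n/\sigma_0^2<2\beta$. For a square of side $L$, the two diagonals then exceed each pair of opposite sides by at least a fixed positive multiple of $L$. So $d_U$ is not Gromov hyperbolic.
\end{remark}

\section{Related work}\label{sec:rel}

\paragraph{Schr\"odinger bridges.}
For a fixed time horizon, the identity between entropic transport and a kinetic action with a Fisher term is known. It goes back to \citet{follmer}. Versions under various hypotheses are in \citet{cgp}, \citet{glr}, \citet{gt}, \citet{clerc} and \citet{garatti}, and the dual formulation is due to \citet{mt}. Lemmas~\ref{lem:low} and~\ref{lem:up} follow these ideas; we prove them in the form needed here so that no regularity hypothesis has to be checked. \citet{conforti} study how the entropic cost depends on the horizon. Minimizing an action over the horizon to obtain a length is the classical Maupertuis--Jacobi principle, which \citet{caraffa} also uses.

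\paragraph{Transport under an information constraint.}
\citet{cuturi} combined gluing with data processing to prove a triangle inequality at a fixed information budget. \citet{bai} proved transport inequalities under such a budget. In $\rho$ the budget is optimized with the weight $\ee^{I/n}$. \citet{lavenant} derive a different Riemannian metric from entropic transport at a fixed temperature.

\paragraph{Hyperbolic metric spaces.}
Distances given by the logarithm of a ratio, and the factor-four argument in the upper bound of Theorem~\ref{thm:III}, are familiar from \citet{bs}, \citet{bb} and \citet{ibragimov}. The passage from $\rho$ to $\chi$ is a form of the sphericalization of \citet{bk}. To our knowledge, it had not been observed that the Fisher-weighted transport distance has this logarithmic form.

\subsection*{Positioning}

The closest work is \citet{caraffa}. The table compares the two sets of results, in the unit $c=\frac12$.

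\begin{center}\small
\begin{tabular}{@{}p{0.17\textwidth}p{0.34\textwidth}p{0.41\textwidth}@{}}
\toprule
& \citet{caraffa} & This paper\\
\midrule
Uniform pricing & continuous reliefs & l.s.c.\ reliefs, including $cJ$ on all of $\Pt$\\
Distance & lower bound $|\Delta H|$ & exact formula and all equality cases\\
Boundary & $\partial_\infty$ is infinitely far away & $\partial_\infty\sqcup\{\omega\}$ is the Gromov boundary\\
Hyperbolicity & location-scale leaves, $n=1$ & all of $\X$, all $n$; optimal constant for $n\ge2$\\
Gaussian leaf & most curved among leaves & its curvature equals $K_u(\X,d)$\\
\bottomrule
\end{tabular}
\end{center}

\section{Perspectives}

The metric $\rho$ on $\partial_\infty$ compares singular laws, such as empirical measures or laws carried by submanifolds. It is a multiple of the Euclidean distance on Dirac masses, and it would be useful to understand its topology in general. A second question concerns curved state spaces. The minimization in \eqref{eq:opt} uses the Euclidean heat kernel, and we do not know which manifolds give a Gromov hyperbolic space of beliefs.

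\section{Conclusion}

Uniform pricing selects the Fisher relief on the whole of Wasserstein space once continuity is required only along the heat flow. The selected distance is given by \eqref{eq:dist}. It makes the beliefs of finite entropy a Gromov hyperbolic space, whose boundary consists of the certainties and one further point, and whose large-scale curvature is that of the Gaussian leaf.

\appendix
\section{Proofs of the structural results}\label{app:proofs}

For $p,q\in\X$, let $F(p,q)$ denote the right-hand side of \eqref{eq:dist}. For a curve on $[0,T]$, let
\[
\mathcal A(\gamma)=\int_0^T\bigl(|\dot\gamma_t|^2+\tfrac14J(\gamma_t)\bigr)\dd t .
\]
Then $\ell(\gamma)\le\mathcal A(\gamma)$, with equality when $|\dot\gamma|=\frac12\sqrt{J(\gamma)}$ a.e.

\begin{lemma}[from curves to couplings]\label{lem:low}
Every nonconstant absolutely continuous curve $\gamma$ from $p\in\X$ to $q\in\X$ satisfies $F(p,q)\le\ell(\gamma)$.
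\end{lemma}

\begin{proof}
\emph{Step 1: parametrization.} Assume $\ell(\gamma)<\infty$, and parametrize by $\W$-arclength $s\in[0,L]$. Then $J(\gamma_s)$ is finite a.e. By B1 it is bounded below by a positive constant, because $m_2$ is bounded on the curve. The function $t(s)=\int_0^s2J(\gamma_{s'})^{-1/2}\dd s'$ is therefore Lipschitz with a.e.\ positive derivative, so its inverse is absolutely continuous. In the time $t\in[0,T]$, where $T=t(L)\in(0,\infty)$, we have $|\dot\gamma|=\frac12\sqrt{J(\gamma)}$ a.e. Thus $\mathcal A(\gamma)=\ell(\gamma)$. Let $v_t$ be the velocity field of B4 and $w_t=\nabla\gamma_t/\gamma_t$ the score, defined for a.e.\ $t$.

\emph{Step 2: duality.} For a probability measure $\nu$, let $S_T(p,\nu)$ be the infimum of $\KL(\eta\,|\,Q_{p,T})$ over couplings $\eta$ of $p,\nu$. It is convex in $\nu$. It is also narrowly l.s.c., because couplings with convergent marginals are tight and $\KL$ is l.s.c. By the Gibbs variational principle, applied conditionally on the first coordinate, its Legendre transform at $\phi\in C_b(\R^n)$ is $\int\ln(g_T*\ee^\phi)\,\dd p$. The Fenchel--Moreau theorem gives
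\[
S_T(p,q)=\sup_{\phi\in C_b}\Bigl\{\int\phi\,\dd q-\int\ln(g_T*\ee^\phi)\,\dd p\Bigr\}.
\]
By mollification and bounded convergence, we may restrict to smooth $\phi$ with all derivatives bounded.

\emph{Step 3: testing along the curve.} For such a $\phi$, put $\psi_t=\ln(g_{T-t}*\ee^\phi)$, with $\psi_T=\phi$. This function and its derivatives are bounded, and $\partial_t\psi=-\frac12\Delta\psi-\frac12|\nabla\psi|^2$. By the continuity equation, $t\mapsto\int\psi_t\,\dd\gamma_t$ is absolutely continuous. Integrating the Laplacian by parts gives, for a.e.\ $t$,
\[
\frac{\dd}{\dd t}\int\psi_t\,\dd\gamma_t=\int\Bigl(\nabla\psi_t\cdot\bigl(v_t+\tfrac12w_t\bigr)-\tfrac12|\nabla\psi_t|^2\Bigr)\dd\gamma_t\le\frac12\int\bigl|v_t+\tfrac12w_t\bigr|^2\dd\gamma_t .
\]
Hence $S_T(p,q)\le\frac12\iint|v+\frac12w|^2\,\dd\gamma_t\,\dd t$. The reversed curve gives $S_T(q,p)\le\frac12\iint|v-\frac12w|^2\,\dd\gamma_t\,\dd t$. The two right-hand sides add up to $\mathcal A(\gamma)$. By \eqref{eq:opt}, the two left-hand sides add up to at least $F(p,q)$.
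\end{proof}

\begin{lemma}[from couplings to curves]\label{lem:up}
Let $\eta=\law(X,Y)$ couple $p,q\in\X$, with $I(\eta)<\infty$, and let $T=D(\eta)/n$. Then the curve \eqref{eq:bridge} is absolutely continuous, and its cost is at most $2n\ln R(\eta)-H(p)-H(q)$.
\end{lemma}

\begin{proof}
\emph{Step 1: forward and backward drifts.} For $0<t<T$, put $s=t/T$, $\tau=Ts(1-s)$, $X_t=(1-s)X+sY+\sqrt\tau Z$ and $\gamma_t=\law(X_t)$. Define
\[
B_t=\frac{Y-X_t}{T-t}=\frac{Y-X}T-\frac{sZ}{\sqrt\tau},\qquad
B_t^*=\frac{X-X_t}{t}=-\frac{Y-X}T-\frac{(1-s)Z}{\sqrt\tau}.
\]
Then $\frac{\dd}{\dd t}X_t=\frac12(B_t-B_t^*)$ and $B_t+B_t^*=-Z/\sqrt\tau$. Let $b_t(X_t)$ and $b_t^*(X_t)$ be the conditional expectations of $B_t$ and $B_t^*$ given $X_t$. Differentiating $\E\phi(X_t)$ for test functions $\phi$ shows that $\gamma$ solves the continuity equation with $v=\frac12(b-b^*)$. By B3, the score of $\gamma_t$ is $b_t+b_t^*$. Therefore
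\begin{equation}\label{eq:par}
\|v_t\|_{L^2(\gamma_t)}^2+\tfrac14J(\gamma_t)=\tfrac12\E|b_t(X_t)|^2+\tfrac12\E|b_t^*(X_t)|^2 .
\end{equation}

\emph{Step 2: F\"ollmer's energy bound.} We show that
\begin{equation}\label{eq:foll}
\tfrac12\int_0^T\E|b_t(X_t)|^2\,\dd t\le\KL(\eta\,|\,Q_{p,T}).
\end{equation}
Condition on $X=x$, write $\E_x$ for the conditional expectation, and let $\nu$ be the conditional law of $Y$. For $p$-a.e.\ $x$ we have $\nu\in\Pt$. For $u\ge0$, put $V_u=Y+\sqrt uZ$ and
\[
k(u)=\KL\bigl(P_u\nu\,|\,\N(x,(T+u)\Id)\bigr)=-H(P_u\nu)+\frac n2\ln\bigl(2\pi(T+u)\bigr)+\frac{\E_x|V_u-x|^2}{2(T+u)} .
\]
By data processing, $0\le k(u)\le k(0)$. For $u>0$, let $w_u$ be the score of $P_u\nu$, and put $G_u=w_u(V_u)+(V_u-x)/(T+u)$. Integration by parts gives $\E_x[w_u(V_u)\cdot(V_u-x)]=-n$. By de Bruijn's identity, $k$ is locally absolutely continuous on $(0,\infty)$, with
\[
k'(u)=-\frac12J(P_u\nu)+\frac n{T+u}-\frac{\E_x|V_u-x|^2}{2(T+u)^2}=-\frac12\E_x|G_u|^2 .
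\]
Thus $\frac12\int_0^\infty\E_x|G_u|^2\,\dd u\le k(0)$.

Now substitute $u=T(1-s)/s$. Then $T+u=T/s$, $|\dd u|=\dd t/s^2$, and
\[
X_t=(1-s)x+sV_u,\qquad B_t=\frac1s\Bigl(\frac{Y-V_u}u+\frac{V_u-x}{T+u}\Bigr).
\]
By the score formula in B3, $\E_x[B_t\,|\,X_t]=G_u/s$. Hence
\[
\frac12\int_0^T\E_x\bigl|\E_x[B_t\,|\,X_t]\bigr|^2\dd t=\frac12\int_0^\infty\E_x|G_u|^2\,\dd u\le\KL\bigl(\nu\,|\,\N(x,T\,\Id)\bigr).
\]
Integrate in $x$ against $p$. The right-hand side becomes $\KL(\eta\,|\,Q_{p,T})$ by the chain rule. Since $b_t(X_t)$ is the conditional expectation of $\E[B_t\,|\,X_t,X]$ given $X_t$, Jensen's inequality gives \eqref{eq:foll}.

\emph{Step 3: conclusion.} By \eqref{eq:opt}, the right-hand side of \eqref{eq:foll} equals $n\ln R(\eta)-H(q)$. Exchanging $X$ with $Y$ and $t$ with $T-t$ gives the bound $n\ln R(\eta)-H(p)$ for $b^*$. The curve is $\W$-continuous up to its endpoints. By \eqref{eq:par} and B4 it is absolutely continuous, and $\ell(\gamma)\le\mathcal A(\gamma)\le2n\ln R(\eta)-H(p)-H(q)$.
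\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dist}]
\emph{The formula.} Lemma~\ref{lem:up} gives $d\le F$, and Lemma~\ref{lem:low} gives $F\le d$ when $p\ne q$. When $p=q$, apply Lemma~\ref{lem:low} to the heat flow from $p$ to $P_hp$ and back. This loop costs at most $2(H(P_hp)-H(p))$, which tends to $0$ as $h\downarrow0$. So \eqref{eq:dist} holds in all cases.

\emph{Metric and geodesics.} Along a curve from $p$ parametrized by $\W$-arclength, $\sqrt{m_2(\gamma_s)}\le\sqrt{m_2(p)}+s$. Integrating $\sqrt J\ge n/\sqrt{m_2}$ gives
\begin{equation}\label{eq:sep}
d(p,q)\ge n\ln\Bigl(1+\frac{\W(p,q)}{\sqrt{m_2(p)}}\Bigr).
\end{equation}
Thus $d$ separates points, and it is a finite metric on $\X$. For $p\ne q$ an optimal coupling exists by Lemma~\ref{lem:rho}(c). By Lemma~\ref{lem:up}, its curve \eqref{eq:bridge} has cost $d(p,q)$, and this curve lies in $\X$. Each subarc then has cost equal to the distance between its endpoints. Parametrizing by cost gives a geodesic of $(\X,d)$.

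\emph{Completeness.} Let $(p_k)$ be $d$-Cauchy. By \eqref{eq:sep} with $p=p_1$, the moments $m_2(p_k)$ are bounded. By \eqref{eq:sep} again, $(p_k)$ is $\W$-Cauchy, with a limit $p$. By B2, $H(p_k)$ is bounded, so $p\in\X$ by upper semicontinuity. For each $k$ we have $d(p_k,p)\le\liminf_l d(p_k,p_l)$. This is trivial if $p_k=p$; otherwise it follows from \eqref{eq:dist}, Lemma~\ref{lem:rho}(c) and the lower semicontinuity of $-H$. Hence $d(p_k,p)\to0$.
\end{proof}

\section{Dependency table}

\begin{center}\small
\begin{tabular}{@{}ll@{}}
\toprule
Statement & Uses\\
\midrule
Distance formula (Theorem~\ref{thm:dist}) & B1--B4; Lemmas~\ref{lem:rho}, \ref{lem:low}, \ref{lem:up}\\
Boundary (Theorem~\ref{thm:I}) & B3; Lemma~\ref{lem:rho}; Theorem~\ref{thm:dist}\\
Eikonal family (Theorem~\ref{thm:II}) & B1--B3; Lemma~\ref{lem:slope}; Corollary~\ref{cor:gauss} for (iii) only\\
Hyperbolicity (Theorem~\ref{thm:III}) & B3; Lemma~\ref{lem:rho}; Theorem~\ref{thm:dist}\\
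Stam rigidity (Theorem~\ref{thm:stam}) & B1; Lemma~\ref{lem:rho}; Theorem~\ref{thm:dist}; Corollary~\ref{cor:gauss}\\
Positive curvature (Proposition~\ref{prop:pos}) & B1, B5; Theorem~\ref{thm:dist}\\
Corollaries~\ref{cor:floor} and~\ref{cor:three} & B3; Lemma~\ref{lem:rho}; Theorem~\ref{thm:dist}\\
\bottomrule
\end{tabular}
\end{center}

\end{document}
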